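Claude

*Autonomous unpublished manuscript*

UDC 517.988

# GLOBAL CONVERGENCE PASSES BETWEEN RATIONAL NEWTON-TYPE SOLVERS FOR SYSTEMS ONLY BY CONJUGACY

**Abstract.** Iterative solvers are usually compared on examples. We determine which conclusions about global convergence hold independently of the example. The solvers considered are finite rational formulas in $F$ and its derivatives that are exact for $F(x)=x$. Two of them are called conjugate if some of their iterates factor as $S\circ T$ and $T\circ S$. On a smooth finite-dimensional system where both are defined everywhere, conjugate solvers converge globally together. We prove that there is no other implication. Given a finite list of solvers and one member $M$, we construct a diffeomorphism of some $\mathbb R^d$ with bounded derivatives and bounded inverse Jacobian. On it, $M$ has an attracting cycle, while every listed solver not conjugate to $M$ finds the solution from every starting point in a bounded number of steps. In Hilbert space, without the global bounds, one equation separates $M$ from all non-conjugate solvers at once.

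**Key words:** *Newton-type methods, sixth order methods, global convergence, rooted trees, unique factorization.*

**2020 Mathematics Subject Classification:** *65H10, 65J15, 37N30, 20M05*

## 1. Introduction.

Many methods are available for finding a simple solution $x_*$ of an equation

$$F(x)=0$$

in several or infinitely many unknowns. A typical family, of order six for suitable weights $A$, is [1]

$$
\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-A(V_n)F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=z_n-2\big(3B_n^{-1}-F'(x_n)^{-1}\big)F(z_n),
\end{aligned}\tag{1}
$$

where $B_n=F'(x_n)+F'(y_n)$ and $V_n=B_n^{-1}F'(x_n)$. Argyros and George [2] pointed out that a numerical comparison of such methods need not remain valid for other examples. They asked which method admits more starting points under common hypotheses, and gave lower bounds for the convergence radii of (1).

Lower bounds cannot tell whether the success of one method on an equation forces the success of another. Exact worst-case bounds, such as the univariate ones in [11], cannot either, since each method has its own worst equation. Studies of basins of attraction [4, 12] treat finitely many equations. Non-convergence theorems [7, 10] produce equations on which a method fails, but do not arrange that its competitors succeed there. The closest precedents concern linear systems. Each of three standard Krylov methods can outperform the other two [8], and GMRES can follow any non-increasing residual curve [5].

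One implication between nonlinear methods is easy to see. If $M=S\circ T$ and $N=T\circ S$, then $M^{n+1}=S\circ N^n\circ T$, so global convergence passes from $N$ to $M$. This device is familiar from symbolic dynamics [13].

We prove that, for rational methods applied to systems of arbitrary dimension, this device applied to iterates is the only way in which global convergence passes between methods. This remains true for smooth equations with a unique solution, globally bounded derivatives and a globally bounded inverse Jacobian. For instance, among finitely many members of (1) with distinct rational weights satisfying $A(1/2)=1$, any chosen one can be made to cycle while all the others converge from every point.

The difficulty lies in controlling all orbits of the competitors, including those that start on the cycle or arbitrarily far away. We first show that methods factor uniquely into primes, and that on one universal equation an iterate records the word of primes that produced it. We then connect truncated copies of this equation in a ring, around which only the word of $M$ can carry a signal. The universal equation adapts the systems indexed by rooted trees from Runge–Kutta theory [3]. The passage from Lemma 3(b) to unique factorization is Levi's argument [6].

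Section 2 contains the theorems and their proofs. Section 3 applies them to (1) and other methods, and Section 4 concludes.

## 2. Global convergence.

We move the solution to the origin and multiply the equation by $F'(x_*)^{-1}$. This does not affect (1) or any other affine invariant method. The following conditions on the equation will be used.

$(\mathcal A_1)$ $X$ is a real Hilbert space, $F:X\to X$ is $C^\infty$, $F(0)=0$ and $F'(0)=I$.

$(\mathcal A_2)$ $F$ is injective and every $F'(x)$ is invertible.

$(\mathcal A_3)$ $F$ is onto, and $F'(x)^{-1}$ and each derivative $F^{(j)}(x)$, $j\ge1$, are bounded on $X$.

A *scheme* is a finite program that starts from a point $x$ and forms points, vectors and operators by these rules.

- For a point $y$ and vectors $v_i$, the value $F(y)$ is a vector and $F^{(j)}(y)(v_1,\dots,v_{j-1},\cdot)$, $j\ge1$, is an operator. A point $y$ used in this way is a *node*.
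- $I$ is an operator, and so are real linear combinations, products and inverses of operators.
- Real linear combinations of vectors, and images of vectors under operators, are vectors.
- A point plus a vector is a point.

One of the points is the output $S(x)$. We require all inverses to exist when $F=\mathrm{id}$. In that case each operator equals $cI$ and each point or vector equals $\theta x$, with constants $c,\theta$ attached to its place in the program. Every point of a scheme is the output of an initial part of the program, which is again a scheme.

A *method* is a scheme whose output has $\theta=0$. Examples are the methods of Newton, Chebyshev, Halley and Jarratt, and (1) with $A$ rational and regular at $1/2$. A method *converges globally* if its iterates from every starting point are defined and tend to $0$. Steps of an iteration are numbered from $0$.

Two schemes are *equal* if their outputs agree, wherever both are defined, for every finite-dimensional $F$ satisfying $(\mathcal A_1)$. We write $ST$ for $S\circ T$. Methods $M,N$ are *conjugate* if

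$$M^\alpha=ST,\qquad N^\beta=TS\tag{2}$$

for some integers $\alpha,\beta\ge1$ and schemes $S,T$, possibly the identity.

**Theorem 1.** *Let $M_1,\dots,M_k$ be methods, and let $M$ be one of them. There are $d$ and a map $F$ of $\mathbb R^d$ satisfying $(\mathcal A_1)$–$(\mathcal A_3)$ for which all $M_j$ are defined everywhere and the following hold.*

(i) *There is $n_*$ such that $M_j^{n_*}(x)=0$ for all $x\in\mathbb R^d$ and all $M_j$ not conjugate to $M$.*

(ii) *$M$ has a periodic orbit not containing $0$. All orbits starting near it fall onto it after finitely many steps.*

*Conversely, suppose two conjugate methods are defined everywhere for a finite-dimensional $F$ satisfying $(\mathcal A_1)$. If one converges globally, so does the other.*

**Theorem 2.** *For every method $M$ there is a map $F$ of $\ell^2$ satisfying $(\mathcal A_1)$ and $(\mathcal A_2)$ for which all methods are defined everywhere, and a method converges globally if and only if it is not conjugate to $M$.*

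The proofs use five lemmas. Call $F=\mathrm{id}+g$ *triangular* if $g(0)=0$ and, for some ordering of the finitely or countably many coordinates, $g_i$ is a smooth function of $x_1,\dots,x_{i-1}$.

**Lemma 1.** (a) *Let $F=\mathrm{id}+g$. Suppose a linear subspace $W$ contains the values of $g$ and the ranges of the derivatives of $g$ used so far by a scheme. Then each point or vector formed so far lies in $\theta x+W$.*

(b) *If $F$ is triangular, every scheme is defined everywhere. The $i$-th coordinate of each point is $\theta x_i$ plus a smooth function of $x_1,\dots,x_{i-1}$ that vanishes at $0$. In particular, in dimension $d$ every method reaches $0$ within $d$ steps.*

**Proof.** Use induction along the program. In (a), every operator has the form $cI+B$ with the range of $B$ in $W$. For inverses this follows from

$$(cI+B)^{-1}=c^{-1}I-c^{-1}B(cI+B)^{-1}.$$

In (b), $B$ is strictly lower triangular and its first $i$ rows depend only on $x_1,\dots,x_{i-1}$. Only operators with $c\ne0$ are inverted, and all vectors vanish at $x=0$. □

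We now define the universal equation. The symbol $e$ is a *tree* of weight $|e|=1$. An unordered list $[\tau_1,\dots,\tau_j]$ of $j\ge2$ trees, with repetitions allowed, is a tree of weight $\sum|\tau_i|$. There are finitely many trees of each weight, and we order the trees by weight.

Let $\mathcal T$ be the space of all formal sums $u=\sum u_\tau\tau$, with coordinatewise convergence. Let $\operatorname{ord}u$ be the least weight occurring in $u$. Regard $\mathcal T$ as the linear part of the algebra $\mathcal P$ of formal power series in the commuting variables $\tau$. Let $\mathcal P_J$ consist of the series of degree at most $J$ in these variables.

Define a linear map $\Gamma:\mathcal P\to\mathcal T$ termwise. It sends $\tau_1\cdots\tau_j$ to $[\tau_1,\dots,\tau_j]$ for $j\ge2$, and it annihilates constant and linear terms. Put

$$G(u)=\Gamma(\exp u),\qquad H=\mathrm{id}+G.$$

Then $H$ is triangular, and

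$$G^{(j)}(y)(v_1,\dots,v_j)=\Gamma(v_1\cdots v_j\exp y).\tag{3}$$

For $u\in\mathcal T$, the value $S(u)$ is always computed for $H$. We call $S(e)$ the *series* of $S$.

For $u\in\mathcal T$ set $\sigma_ue=u$ and $\sigma_u[\tau_1,\dots,\tau_j]=\Gamma(\sigma_u\tau_1\cdots\sigma_u\tau_j)$. Extend $\sigma_u$ by substitution to $\mathcal P$. It preserves $\mathcal P_J$ and commutes with $\Gamma$ and $\exp$. Induction along the program therefore gives

$$S(u)=\sigma_uS(e).\tag{4}$$

**Lemma 2.** (a) *If $u\neq0$, then $\sigma_u$ is injective on $\mathcal P$, and $\operatorname{ord}\sigma_uv=\operatorname{ord}u\cdot\operatorname{ord}v$ for $v\in\mathcal T$.*

(b) *Two schemes are equal if and only if their series are equal.*

(c) *If $S(e)=\theta e$, then $\theta=1$. In particular, no scheme has series $0$.*

**Proof.** (a) Suppose first that $u$ is homogeneous in weight, so that $\sigma_u$ multiplies weights by $\operatorname{ord}u$. If $\sigma_u$ is injective on the span of the trees of weight less than $w$, it is injective on polynomials in those trees. As $\Gamma$ is injective in degrees at least two, $\sigma_u$ is then injective on the span of the trees of weight $w$. Induction settles the homogeneous case. The general case follows by taking terms of lowest weight.

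(b) Let $F=\mathrm{id}+g$ be a polynomial map of $\mathbb R^d$ satisfying $(\mathcal A_1)$. Define a linear map $\phi:\mathcal T\to\mathbb R^d[[t]]$ termwise by

$$\phi e=tx,\qquad \phi[\tau_1,\dots,\tau_j]=g^{(j)}(0)(\phi\tau_1,\dots,\phi\tau_j).$$

It carries $G$ and its derivatives to $g$ and its derivatives. Hence $\phi S(e)$ is the Taylor series of the output at $tx$. The output is rational in $x$, so it is determined by $S(e)$ wherever it is defined.

For smooth $F$, replace $F$ by a polynomial with the same values and required derivatives at $0$ and at the nodes of both schemes. For the converse, apply the schemes to the finite truncations of $H$.

(c) Take $f(t)=t(t-1)(t-2)/2$. By the argument in (b), the output at $t$ is $\theta t$ wherever it is defined. Since $f(2)=0$ and $f'(2)=1$, the scheme is defined at $2$ and fixes that point. □

From now on we identify a scheme with its series. Suppose $u\in\mathcal T$ can be written as

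$$u=ce+\Gamma\Big(a_0+\sum_{t=1}^r a_t\exp y_t\Big),\tag{5}$$

where the $y_t\in\mathcal T$ are distinct and nonzero, all $a_t$ have bounded degree, and $a_1,\dots,a_r\ne0$. We call $y_1,\dots,y_r$ the *parents* of $u$.

The parents are determined by $u$. Indeed, subtract two representations and absorb the kernel of $\Gamma$ into $a_0$. Set all but finitely many variables equal to zero, keeping distinct exponents distinct and nonzero coefficients nonzero. Distinct exponentials are linearly independent over the polynomials, which gives the claim.

An element of the form (5) has *height* $h(u)=0$ if it has no parents. If all its parents have finite height, put $h(u)=1+\max h(y_t)$. The *ancestors* of $u$ are $u$, its parents, their parents, and so on. A scheme other than the identity is *prime* if it is not a composition of two non-identity schemes.

**Lemma 3.** *Let $S,T$ be schemes, and let $u,v\in\mathcal T$ be nonzero and of finite height.*

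(a) *The ancestors of $S$ other than $S$ are nodes of $S$. The height $h(S)$ is at most the number of nodes, and it is zero only for the identity. The parents of $S(u)$ are the elements $Y(u)$, where $Y$ is a parent of $S$, together with the parents of $u$ if $\theta(S)\ne0$. Moreover, $h(S(u))=h(S)+h(u)$, and $u$ is an ancestor of $S(u)$.*

(b) *If $S(u)=T(v)$ and $h(u)\ge h(v)$, then $u=R(v)$ and $T=SR$ for some scheme $R$.*

(c) *Every scheme is a unique word in the primes. Its length $\ell(S)$ is at most $h(S)$.*

**Proof.** (a) By Lemma 1(a), (3) and Lemma 2(c),

$$S(e)=\theta e+\Gamma\Big(\sum_t a_t\exp Y_t\Big),$$

where the $Y_t$ are distinct nonzero series of nodes and the $a_t\ne0$ have bounded degree. Induction along the program and Lemma 2(c) give the first two sentences. For every $w\ne0$, (4) gives

$$S(w)=\theta w+\Gamma\Big(\sum_t(\sigma_wa_t)\exp Y_t(w)\Big).\tag{6}$$

By Lemma 2(a), the coefficients here are nonzero and the exponents are distinct and nonzero.

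Take $w=u$ and use induction on $h(S)$. Then $h(Y_t(u))\ge h(u)$, so $Y_t(u)$ is not a parent of $u$, and nothing cancels in (6). This gives the parents and the height of $S(u)$. Descending from $S$ through parents ends at $e$, so $u$ is an ancestor of $S(u)$.

(b) By (a), $u$ is an ancestor of $T(v)$. Every ancestor of $T(v)$ of height at least $h(v)$ has the form $R(v)$. Thus $SR(v)=T(v)$, and $SR=T$ because $\sigma_v$ is injective.

(c) Additivity of the height gives a factorization and the bound on its length. Suppose $SP=TQ$ with primes $P,Q$ and $h(P)\ge h(Q)$. By (b), $P=RQ$ and $T=SR$. Hence $R$ is the identity, $P=Q$ and $S=T$. Uniqueness follows by induction. □

**Lemma 4.** *Let $M,N$ be non-conjugate methods with at most $m$ nodes each, and put $n_0=m^2+m+1$. Let $P$ be a node of $M$ and $Q$ a node of $N$. If $u\ne0$ has finite height and $n\ge n_0$, then*

$$PM^n(u)\ne QN^{n_0}(w)\qquad\text{for all }w\in\mathcal T.$$

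**Proof.** Suppose equality holds. Then $w\ne0$, but $w$ need not have finite height.

For any scheme $R$ we have $\theta(RN)=0$. By Lemma 3(a) and (6) applied to $RN$, the element $YN(w)$ is a parent of $RN(w)$ whenever $Y$ is a parent of $R$. Hence $v=N(w)$ is an ancestor of $QN^{n_0}(w)=PM^n(u)$, and so $v$ has finite height.

By Lemma 3(b), one of the words $PM^n$ and $QN^{n_0-1}$ begins with the other. Their letters in positions $m+1,\dots,m+\ell(M)\ell(N)$ form a cyclic shift of $M^{\ell(N)}$ and also a cyclic shift of $N^{\ell(M)}$. This gives (2), a contradiction. □

The next lemma assumes no bounds on the coefficients or the exponents. This is what allows us to treat all starting points.

**Lemma 5.** *Fix $r$ and $J\ge1$, and let*

$$u^\nu=c^\nu e+\Gamma\Big(\sum_{t=1}^ra_t^\nu\exp y_t^\nu\Big),\qquad a_t^\nu\in\mathcal P_J,\quad y_t^\nu\in\mathcal T.$$

*If $u^\nu\to u$ and $q$ is a parent of $u$, then $y_t^\nu\to q$ along a subsequence for some $t$.*

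**Proof.** Suppose not, and put $y_0^\nu=0$. After passing to a subsequence, there are $\varepsilon>0$ and trees $\tau_0,\dots,\tau_r$ such that the numbers $\delta_t^\nu=(y_t^\nu-q)_{\tau_t}$ satisfy $|\delta_t^\nu|\ge\varepsilon$.

Set all but finitely many variables equal to zero. Keep the $\tau_t$, and keep enough others that the exponents in the representation (5) of $u$ remain distinct and nonzero and their coefficients remain nonzero. Let $f^\nu$ and $f$ be the resulting series under $\Gamma$ for $u^\nu$ and $u$, with their affine parts removed. Then $f^\nu\to f$ coefficientwise. The differential operator

$$D^\nu=\prod_{t=0}^r\Big(1-\frac{\partial_{\tau_t}-q_{\tau_t}}{\delta_t^\nu}\Big)^{J+1}$$

annihilates $f^\nu$. Its coefficients are bounded and its symbol equals $1$ at $q$. A subsequential limit $D$ therefore satisfies $Df=0$ and has symbol $1$ at $q$.

If $a$ is the coefficient of $\exp q$ in $f$, then its coefficient in $Df$ is $a$ plus terms of lower degree. This is nonzero, which contradicts the independence of exponentials. □

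**Proof of Theorem 1.** We start with the converse statement. In (2), $T$ is an ancestor of $M^\alpha$ and $S$ is an ancestor of $N^\beta$. They are therefore represented by points of those programs, and so by everywhere defined continuous maps fixing $0$. By Lemma 2(b), (2) holds for these maps. If $N$ converges globally, then

$$M^{\alpha(j+1)}(x)=SN^{\beta j}T(x)\to0.$$

Since $M$ is continuous and fixes $0$, the whole orbit tends to $0$.

For the construction, cut the program of $M$ at the first point whose series is $M$, and add the resulting method to the list. By Lemma 2(b), it suffices to prove (ii) for this method. We may thus assume that no node of $M$ has series $M$. By Lemma 3(a),

$$\text{no node of }M\text{ has the form }RM.\tag{7}$$

Let $m$ bound the numbers of nodes of the listed methods, $J\ge1$ the orders of the derivatives they use, and $\kappa$ the values $\operatorname{ord}Y$ of their nodes $Y$. Put $n_0=m^2+m+1$ and $\mu=\operatorname{ord}M\ge2$.

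*Step 1. The signal.* Let $P$ be the series of a node of $M$. Run the program of $M$ for $H$ from the point $0$, adding $e$ to the value of $H$ at every node with series $P$ and leaving the derivatives unchanged. Call this the *driven step*. The proof of Lemma 1 shows that it is defined, and that Lemma 1(a) holds for it if $e\in W$. Its nodes and output thus have height at most $m$.

The $e$-coordinate of the output depends linearly on the added terms. If $e$ is added at all nodes, this coordinate is the output of $M$ for $f(t)=t+1$, which is $-1$. Hence we can fix $P$ so that the output $\zeta$ has $\zeta_e\ne0$. Put

$$p=PM^n(\zeta),\qquad K=\kappa^2\mu^n.$$

By Lemma 3(a), $h(p)\ge n$. So there is a chain $p=p_0,p_1,\dots,p_n$ in which $p_{i+1}$ is a parent of $p_i$. Each $p_i$ is an ancestor of $\zeta$ or has the form $YM^j(\zeta)$, with $Y$ a node and $j\le n$. We can therefore fix $n$ so large that

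$$n\ge(2n_0+1)m,\qquad \operatorname{ord}p_i\le\kappa\mu^n\ \text{ for all }i,\qquad K<\mu^{2n+1}.\tag{8}$$

Consider the driven step followed by the orbit of $\zeta$. The point $p$ is too high to be a node of the driven step. By (7) and Lemma 3(c), $YM^j(\zeta)=p$ holds for a node $Y$ only if $j=n$ and $Y=P$. Let $C$ consist of $0$ and all nodes of these steps other than $p$. The nodes tend to $0$ as $j\to\infty$, so $C$ is compact.

*Step 2. The system.* For $\nu\ge K$, let $E_\nu\subset\mathcal T$ be spanned by the trees of weight at most $\nu$. Denote its dimension by $d_\nu$ and the projection onto it by $\pi_\nu$.

Choose $\rho_\nu>\nu$ exceeding the moduli of all coordinates of the points of $\pi_\nu(C\cup\{p\})$. Let $s_\nu$ be a smooth non-decreasing function with $s_\nu(t)=t$ for $|t|\le\rho_\nu$ and $s_\nu'(t)=0$ for $|t|\ge2\rho_\nu$. Apply it coordinatewise, and define the triangular map

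$$H_\nu(u)=u+\pi_\nu G(s_\nu u),\qquad u\in E_\nu.$$

A step of a listed method for $H_\nu$ will be called *free*. Put

$$U_\nu=\{u\in E_\nu:|u_\tau-p_\tau|\le1/\nu\text{ for }|\tau|\le\nu\},$$

$$O_\nu=\{u\in E_\nu:|u_\tau|\le1/\nu\text{ for }|\tau|\le K\}.$$

For large $\nu$, the set $U_\nu$ misses $\pi_\nu C$. Choose a smooth $\psi_\nu$ supported in $U_\nu$ and equal to $1$ near $\pi_\nu p$. Choose a smooth $\chi_\nu$ supported in $O_\nu$, depending only on the coordinates of weight at most $K$, and equal to $1$ near $0$.

Take $b=d_\nu+2$ copies of $E_\nu$, called *blocks* and indexed by $a\in\mathbb Z/b\mathbb Z$. Define

$$F_\nu(x)^{a+1}=H_\nu(x^{a+1})+\psi_\nu(x^a)\prod_{a'\ne a,a+1}\chi_\nu(x^{a'})\;e.\tag{9}$$

The last term is *link* $a$. It is *active* at $x$ if $x^a\in U_\nu$ and $x^{a'}\in O_\nu$ for all $a'\ne a,a+1$. Otherwise it vanishes near $x$. We show that $F_\nu$ has the required properties for large $\nu$.

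*Step 3. Limits of free steps.* We consider sequences indexed by $\nu\to\infty$. By passing to subsequences, we may take the method and the places of the nodes in its program to be independent of $\nu$.

For a finite set $\mathcal Y\subset E_\nu$, let

$$W(\mathcal Y)=\mathbb Re+\sum_{y\in\mathcal Y}\pi_\nu\Gamma\big(\mathcal P_J\exp(s_\nu y)\big).$$

By the chain rule, this space contains the values of $H_\nu-\mathrm{id}$, and the ranges of its derivatives up to order $J$, at the points of $\mathcal Y$. Since $\rho_\nu\to\infty$, Lemma 5 gives:

(B1) If the sets $\mathcal Y^\nu$ have bounded size and points of $W(\mathcal Y^\nu)$ tend to $p_i$, $i<n$, then points of $\mathcal Y^\nu$ tend to $p_{i+1}$ along a subsequence.

Consider now free steps from points $x^\nu$. If the coordinates of $x^\nu$ preceding $\tau$ stay bounded, then for large $\nu$ the $\tau$-coordinates of all points of the step are the same as for $H$. In particular, if $x^\nu\to x$, all these points converge to the points of the step for $H$ from $x$. We claim:

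(B2) If a node of the free step from $x^\nu$ tends to $p_i$ with $i\le n-m$, then $x^\nu$ has a convergent subsequence.

Otherwise there is a first unbounded coordinate $\tau$, and we may assume $|x^\nu_\tau|\to\infty$. By Lemma 1(b), no node with $\theta\ne0$ has a convergent subsequence. By Lemma 1(a), a node with $\theta=0$ lies in the space $W$ of the earlier nodes. Thus (B1) can be applied $m$ times, each time giving an earlier node. This is impossible, since there are at most $m$ nodes.

(B3) Under the hypothesis of (B2), the step has no node in $O_\nu$ for large $\nu$.

Otherwise, pass to a subsequence on which a node $Y'$ lies in $O_\nu$ and, by (B2), $x^\nu\to x$. Then $p_i=Y(x)$ for a node $Y$. Lemma 2(a) and (8) give $\operatorname{ord}x\le\kappa\mu^n$, and hence $\operatorname{ord}Y'(x)\le K$. But all coordinates of $Y'(x)$ of weight at most $K$ vanish, a contradiction.

Taking $i=0$, we obtain for all large $\nu$:

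$$\text{no free step has both a node in }U_\nu\text{ and a node in }O_\nu.\tag{10}$$

*Step 4. All steps are defined.* Fix a listed method and a point $x$. Run the step with all links deleted. If no link is active at any of its nodes, this is also the step for $F_\nu$.

Otherwise, let link $a$ be active at one of the nodes. Run the step again with only link $a$ retained. This system is triangular, so the step is defined, and all blocks except $a+1$ behave as before. By (10), block $a$ has no node in $O_\nu$, so link $a+1$ is never active. Again by (10), the blocks $a'\ne a,a+1$ have no node in $U_\nu$, so their links are never active. Hence this is the step for $F_\nu$.

Thus every step is defined, and at most one link is active during it. Block $a$ makes a free step unless link $a-1$ is active.

Since $x$ is a node, $F_\nu$ agrees near $x$ with a triangular map, and $\det F_\nu'(x)=1$. All derivatives of $F_\nu$ are bounded by construction, so $F_\nu'(x)^{-1}$ is bounded too. Hadamard's theorem [9, 5.3.10] states that a $C^1$ map of $\mathbb R^d$ with uniformly bounded inverse Jacobian is a bijection. As $0\notin U_\nu$, conditions $(\mathcal A_1)$–$(\mathcal A_3)$ follow.

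*Step 5. The competitors terminate.* Let $N$ be a listed method not conjugate to $M$. Follow one block along orbits of $N$ for $F_\nu$.

By Lemma 1(a), the starting point of step $t\ge1$ lies in the space $W$ of the nodes of step $t-1$. Hence every node of step $t$ lies in the space $W$ of the earlier nodes of steps $t-1$ and $t$. This holds whether or not the steps are free, because the links take values in $\mathbb Re$. Applying (B1) at most $m$ times per step and using (8), we get:

(B4) If a node of step $t$ tends to $p$ and $j\le\min\{t,2n_0\}$, then along a subsequence a node of step $t-j$ tends to some $p_i$ with $i\le n-m$.

For large $\nu$, this has two consequences for all orbits and all blocks.

(C1) A block that is free in steps $t-n_0,\dots,t$ has no node in $U_\nu$ in step $t$.

Indeed, take counterexamples with $\nu\to\infty$. By (B4) and (B2), the states at time $t-n_0$ converge along a subsequence to some $w$. Then $p=QN^{n_0}(w)$ for a node $Q$, contrary to Lemma 4.

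(C2) A block that is free in step $t'$ and has a node in $O_\nu$ there has no node in $U_\nu$ in steps $t',\dots,t'+2n_0$.

Here counterexamples with $\nu\to\infty$ would contradict (B4) and (B3).

Fix such a $\nu$, and suppose link $a$ is active in a step $t\ge2n_0$. By (C1), link $a-1$ is active in a step $t_1\in[t-n_0,t]$. By (C1) again, link $a-2$ is active in a step $t_2\in[t-2n_0,t]$. It is the only active link in that step, so block $a$ is free there and has a node in $O_\nu$. By (C2), block $a$ has no node in $U_\nu$ in step $t$, a contradiction.

All blocks are therefore free from step $2n_0$ on. Lemma 1(b) gives (i) with $n_*=2n_0+d_\nu$.

*Step 6. The cycle.* Let $\xi_a$ be the point whose block $a-i$ equals $\pi_\nu M^{i(n+1)}(\zeta)$ for $0\le i<b$. Its block $a+1$ is zero, because $(b-1)(n+1)\ge d_\nu$.

Iterate $M$ from $\xi_a$. In steps $0,\dots,n-1$, all nodes of all blocks lie in $\pi_\nu C$, so no link is active. In step $n$, the nodes of block $a$ with series $P$ equal $\pi_\nu p$, and its other nodes lie outside $U_\nu$. By (8), the nodes of the blocks $a'\ne a,a+1$ then have order greater than $K$, so $\chi_\nu=1$ near them. Block $a+1$ therefore performs the projection of the driven step and arrives at $\pi_\nu\zeta$. Hence

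$$M^{n+1}(\xi_a)=\xi_{a+1}\ne0,$$

and the orbit is periodic.

Every link is constant near every node of this cycle. So, for starting points close enough to the cycle, the blocks evolve independently during two periods, with the same pattern of free and driven steps. In that time each block makes $d_\nu$ consecutive free steps. It then equals $0$, as it does on the cycle, and agrees with the cycle from that moment on. This proves (ii). □

**Proof of Theorem 2.** We keep (7), $P$ and $\zeta$ from the preceding proof.

Apart from their real constants, there are countably many programs. For each program, the constants that give a method form a locally closed subset of a Euclidean space, on which the series is continuous. By Lemma 3(c), only finitely many series of bounded height are conjugate to $M$. Hence the methods not conjugate to $M$ are exhausted by families $\mathcal N_1\subset\mathcal N_2\subset\cdots$, each given by finitely many programs with constants in compact sets.

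We construct spaces $X_b=E_{\nu_1}\times\dots\times E_{\nu_b}$, with $X_0=\{0\}$, and a triangular system

$$F(x)^b=\pi_{\nu_b}H(x^b)+\psi_{b-1}(x^{b-1})e,\qquad \|x\|^2=\sum_b\lambda_b^2|x^b|^2.$$

Here $\psi_0=0$ and $|\cdot|$ is the Euclidean norm.

Suppose $X_{b-1}$, its norm and $\psi_{b-1}$ have been chosen, with $\psi_{b-1}=0$ near $0$. Attach the whole space $\mathcal T$ as block $b$. Consider the orbits of the methods in $\mathcal N_b$ from the points $(x,0)$ with $\|x\|\le b$. Let $C'$ consist of $0$ and the components of all their nodes in block $b$.

After $d=\dim X_{b-1}$ steps, this block evolves under $H$ alone. After $j$ further steps, its first $j$ coordinates vanish. Thus $C'$ is compact. Take $n_0$ as in Lemma 4, with $m$ valid for $M$ and all of $\mathcal N_b$. By Lemma 1(a), the nodes of the first $d+n_0$ steps have bounded height. Lemma 4 applies to all later nodes. So $p=PM^n(\zeta)\notin C'$ for large $n$.

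Fix such an $n>m$, and let $C$ be as in Step 1. Choose $\nu_b$ with $\pi_{\nu_b}p\notin\pi_{\nu_b}(C\cup C')$. Choose a smooth $\psi_b$ that equals $1$ near $\pi_{\nu_b}p$ and has compact support missing $\pi_{\nu_b}(C\cup C')$. Finally, take $\lambda_b\ge b$ so large that:

(D1) For $N\in\mathcal N_b$ and $x\in X_b$ with $\|x\|\le b$, no node of the orbit has its last block in $\operatorname{supp}\psi_b$.

(D2) On the ball $\lambda_b|u|\le b$ of $E_{\nu_b}$, the function $\psi_b$ vanishes, and a step of any $N\in\mathcal N_b$ for $\pi_{\nu_b}H$ at least halves the norm. On this ball, $\pi_{\nu_b}G$ and all its derivatives are bounded by $2^{-b}$ in the norm $\lambda_b|\cdot|$.

Condition (D1) can be met by continuity and compactness, since all orbits reach $0$ within $\dim X_b$ steps. Condition (D2) can be met because $\psi_b$ vanishes near $0$, while $\pi_{\nu_b}G$ and the steps are polynomials without constant or linear terms.

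Let $X\cong\ell^2$ be the Hilbert sum of the blocks. By (D2), $F$ is smooth on $X$, and the operators obtained from derivatives of $F-\mathrm{id}$ are compact and strictly lower triangular. For such an operator $B$ and $c\ne0$, the operator $cI+B$ is injective, hence invertible by the Fredholm alternative. Its inverse has the same form.

Thus all schemes are defined everywhere and commute with the projections onto the $X_b$. In particular, equal schemes agree on $X$. The map $F$ is injective because it is triangular, so $(\mathcal A_1)$ and $(\mathcal A_2)$ hold.

Let $N$ be a method not conjugate to $M$, and let $x\in X$. Choose $b$ with $N\in\mathcal N_b$ and $\|x\|\le b$. By (D1), the orbit never meets the support of any $\psi_{b'}$ with $b'\ge b$. By (D2), the norm of the part beyond block $b$ is at least halved at each step. The first $b$ blocks vanish after finitely many steps. Hence $N$ converges globally.

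Along the orbit of $M$ from $(\pi_{\nu_1}\zeta,0,0,\dots)$, each block drives the next, as in Step 6. Block $b$ thus attains the value $\pi_{\nu_b}\zeta$, whose norm is at least $b|\zeta_e|$. This orbit is unbounded. By the argument for the converse in Theorem 1, no method conjugate to $M$ converges globally. □

The *convergence radius* of a method is the supremum of the radii of the balls about $0$ from which it converges to $0$.

**Corollary 1.** *Let $M_1,\dots,M_k$ be methods.*

(a) *Let $\Sigma$ be a part of this list, no member of which is conjugate to a listed method outside $\Sigma$. There is a finite-dimensional $F$ satisfying $(\mathcal A_1)$–$(\mathcal A_3)$ for which all $M_j$ are defined everywhere and exactly the members of $\Sigma$ converge globally. No other part of the list has this property.*

(b) *If the methods are pairwise non-conjugate, there are $d$ and $c_0$ with the following property. For all $L>0$ and $r_1,\dots,r_k\in[c_0/L,\infty]$, some $F$ on $\mathbb R^d$ satisfies $(\mathcal A_1)$–$(\mathcal A_3)$ and*

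$$\|F'(x)\|\le c_0,\qquad\|F'(x)^{-1}\|\le c_0,\qquad\|F'(x)-F'(y)\|\le L\|x-y\|$$

*for all $x,y$, and $M_j$ has convergence radius exactly $r_j$.*

**Proof.** Let $F_j$ be given by Theorem 1 for $M=M_j$. On a direct product of equations, schemes act componentwise. For (a), take the product of the $F_j$ with $M_j\notin\Sigma$, or the identity if there are none. The last sentence of (a) is the converse in Theorem 1.

For (b), the radius of $M_j$ for $F_j$ is finite. It is positive because $M_j(x)=O(\|x\|^2)$. Replacing $F_j(x)$ by $\lambda F_j(x/\lambda)$ multiplies this radius by $\lambda$ and divides the Lipschitz constant of $F_j'$ by $\lambda$. The other two bounds do not change, and the other methods still converge globally. Scale each radius to $r_j$, use the identity in place of $F_j$ if $r_j=\infty$, and take the product. □

**Remark 1.**

(a) All equations in Corollary 1(b) satisfy the conditions on $F'$ in [2] with the same functions $\omega_0(s)=\omega(s)=Ls$ and $\omega_1(s)=c_0$.

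(b) Distinct prime methods are not conjugate, by Lemma 3(c). A method $M$ is prime if $e$ is one of its parents and $\operatorname{ord}M>\operatorname{ord}Y$ for every node $Y$. Indeed, suppose $M=ST$ with neither factor the identity. By Lemma 3(a), $e$ can be a parent only if $\theta(S)\ne0$. Then $\operatorname{ord}M=\operatorname{ord}T$, although $T$ is a node.

## 3. Examples.

**Example 3.1** Consider (1) with a rational weight satisfying $A(1/2)=1$. This covers the two cases $A(V)=I$ and $A(V)=2V$ compared in [2]. It also covers

$$A(v)=1+3(v-\tfrac12)+12(v-\tfrac12)^2+\gamma(v-\tfrac12)^3,\qquad\gamma\in\mathbb R.$$

These weights agree to second order with Jarratt's weight $(3-2v)/(6-8v)$ and give order at least six.

Apply (1) to $H$ at $x=e$. The nodes $x,y,z$ have $\theta=1,\frac13,0$, so they are distinct. With $w_1=(H'(x)+H'(y))^{-1}H(z)$ and $w_2=H'(x)^{-1}H(z)$, the output is

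$$z-6w_1+2w_2=-G(z)+G'(x)(3w_1-2w_2)+3G'(y)w_1.$$

The lowest term of $3w_1-2w_2$ is that of $-z/2$, and so it is nonzero. The parents are therefore $x,y,z$, and the order of the output exceeds $\operatorname{ord}z$. By Remark 1(b), the method is prime.

Its series determines $z$, the only parent with $\theta=0$. In turn, $z$ determines $A$, because $V=\frac12+\frac t3+O(t^2)$ is non-constant for $f(t)=t+t^2$. Distinct weights thus give non-conjugate methods. Newton's method is a further prime, with only one parent.

Consequently, every pattern of global convergence and failure occurs among Newton's method and finitely many of these methods. By Theorem 2, each member also fails on an equation in $\ell^2$ on which all the other members converge globally.

**Example 3.2** Let $S$ be Newton's method and $T$ Chebyshev's method. Then $ST$ and $TS$ both have order six. They are distinct, since commuting words have a common power, whereas $\operatorname{ord}S=2$ and $\operatorname{ord}T=3$. They are conjugate, so no finite-dimensional equation satisfying $(\mathcal A_1)$ on which both are defined everywhere separates them by global convergence.

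**Example 3.3** Theorem 1 needs systems. Put $u=F'(x)^{-1}F(x)$ and $\Lambda=F'(x)^{-1}F''(x)(u,\cdot)$, and consider

$$N(x)=x-(I-4\Lambda^2)^{-1}u.$$

This method has one node, so it is prime. It differs from Newton's method and is therefore not conjugate to it.

Suppose $N$ is defined everywhere for a real scalar equation. Then $\Lambda(0)=0$ and $\Lambda\ne\pm\frac12$, so $|\Lambda|<\frac12$ on the whole line. Since $\Lambda$ is the derivative of Newton's map, Newton's method converges globally. On a suitable system, however, Newton's method has an attracting cycle while $N$ terminates from every starting point.

## 4. Conclusions.

For a finite list of rational Newton-type methods, on smooth finite-dimensional systems where they are defined everywhere, conjugacy is the only constraint on which of them converge globally. Global bounds on the derivatives and on the inverse Jacobian add no further constraint. In particular, these hypotheses do not order the members of (1) in Example 3.1 by their sets of admissible starting points.

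The separating equations are built for the given methods, and the proof gives no explicit bound on their dimension. We have not treated polynomial or monotone systems, nor methods that use line searches, norms, divided differences or memory.
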